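# Overshoot-Free Reference Generation in Linear Time for Open-Channel Networks of Known Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based reference generation for open-channel networks (OCNs) keeps the water levels inside their initial range by making every update a convex combination. On some networks with $n$ channels, this costs order $n^2$ steps. This paper shows that the range can be preserved exactly without convexity. An explicit schedule for the scalar gain of the protocol is given, which (i) never overshoots, (ii) respects a prescribed limit on the level variation per step, and (iii) needs no past states and no eigenvalues. Given an upper bound of order $n$ on the size, and for fixed relative accuracy and rate limit, it takes $O(n)$ steps on every OCN with junction-averaging weights. This order is optimal in the worst case. With Metropolis–Hastings weights it takes $O(n\sqrt\kappa)$ steps, where $\kappa\le n$ is a known bound on the ratio between neighborhood sizes. These statements assume exact arithmetic. A variant without the rate limit loses a factor $\log n$ and amplifies errors only polynomially.

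## I. Introduction

Open-channel networks drain storm water and supply irrigation. After a localized event, their levels must be equalized by moving water between adjacent channels. The transient matters as much as the final state, since a reference that briefly exceeds the highest initial level may cause a flood.

Fabris, Bellinazzi, Furlanetto and Cenedese [1] generate such references through the protocol
$$x(k+1)=\eta(k)x(k)+(1-\eta(k))Px(k),$$
where $P$ is a Metropolis–Hastings (MH) matrix and the common parameter $\eta(k)$ is tuned to meet flow limits. They require $\eta(k)\in(0,1)$, which keeps the references in range. Yet they observe in a footnote that the best constant parameter never seems to be positive. This suggests a question: *how fast can the protocol be if the range constraint is kept but the restriction on $\eta(k)$ is dropped?*

Without the range constraint, acceleration is well understood. Olshevsky [2] reaches consensus on any connected graph in time linear in a known size bound, up to a logarithm, by adding momentum. Chebyshev step sizes accelerate without momentum [3] and can be ordered so as to control rounding errors [4], [5]. These guarantees are Euclidean, and do not confine the states to their initial range.

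With the range constraint, less is known. Accelerated cycles with a nonnegative overall kernel exist for the one-dimensional heat equation with constant coefficients [6], [7]. If nonnegativity is required for all stochastic matrices, the theory of absolutely monotonic polynomials rules out acceleration [8]. Closest to this work is a theorem of Micchelli and Willoughby [9], used by Fill [10] and Miclo [11] to study absorption times. It implies that finite-time consensus with reciprocal eigenvalues as gains does not overshoot when the gains are applied in increasing order. That schedule, however, needs the entire spectrum.

**Contributions**: The main result (Thm. 1) is a single overshoot-free, rate-limited schedule for all networks that satisfy a spectral counting bound with a known constant $D$. For fixed relative accuracy and rate limit its length is $O(D)$. One may take $D=8n$ for junction weights and $D=8n\sqrt\kappa$ for MH weights. The new tool is a criterion for the positivity of a product of non-convex updates (Prop. 3). It also yields a schedule with polynomial error amplification, which does not enforce the rate limit (Thm. 2). Lower bounds are given (Prop. 5), and the footnote observation of [1] is proved (Prop. 1).

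**Paper organization**: Sec. II fixes the model. Sec. III states the problem and constructs the gains. Sec. IV presents the algorithm and the main theorems, and Sec. V their limits. Sec. VI lists open questions. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Basic notation

A matrix is called nonnegative or positive if all its entries are. The all-ones vector is $\mathbf 1$, and
$$W(x)=\max_i x_i-\min_i x_i$$
is the max-min disagreement. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, unless some parameters are said to be fixed.

### B. Graph-based OCN model

An OCN is a simple connected graph $\mathcal G^o$. Its $n\ge2$ edges are the channels, and its vertices $v$ are the junctions, with degrees $d_v^o$. The agents are the nodes of the adjoint (line) graph $\mathcal G$. Their degrees are $d_i$, with minimum $d_m$ and maximum $d_M$, and we set $\kappa=(1+d_M)/(1+d_m)$.

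Throughout, $P=[p_{ij}]$ is symmetric and stochastic, and its off-diagonal entries are positive exactly on the edges of $\mathcal G$. For distinct channels $i,j$ meeting at junction $v$, two choices are of interest:
$$p_{ij}=\frac1{1+\max(d_i,d_j)}\quad\text{(MH weights)},\qquad p_{ij}=\frac1{2d_v^o}\quad\text{(junction weights)}.$$
The second is the usual heat-bath rule, in which $(Px)_i$ is the mean of the two junction averages at the ends of channel $i$.

The matrix $L=I-P$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}\le2$ and orthonormal eigenvectors $\varphi_0,\dots,\varphi_{n-1}$.

### C. Review of the consensus protocol

In terms of the *gain* $\theta_k=1-\eta(k)$, the protocol of [1] reads
$$x(k+1)=(I-\theta_kL)x(k).\tag{1}$$
Thus $x(k)=Q_k(L)x(0)$, where $Q_k(\lambda)=\prod_{j<k}(1-\theta_j\lambda)$. The mean of $x(k)$ is preserved for any real gains.

**Definition 1.** A gain schedule is *overshoot-free* if $Q_k(L)$ is nonnegative for every $k$. Equivalently, for every $x(0)$, $i$ and $k$,
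$$\min_jx_j(0)\le x_i(k)\le\max_jx_j(0).$$

## III. The role of large gains in the regulation of OCNs

### A. Setup and problem formulation

Let $\varsigma_P=1-(\lambda_1+\lambda_{n-1})/2$. The constant parameter with the best asymptotic rate is $\eta^\star=\varsigma_P/(\varsigma_P-1)$ [1]. The first result confirms that it never lies in $(0,1)$.

**Proposition 1.** *For MH weights on any OCN, $\varsigma_P\ge0$, and hence $\eta^\star\le0$.*

We shall use negative parameters of much larger magnitude. The information required about the network is one number.

**Assumption 1.** The agents know a constant $D\ge2$ such that
$$n\sum_{l:\,0<\lambda_l\le u}\varphi_l(i)^2\le D\sqrt u\qquad\text{for all }i\text{ and all }u>0.$$

**Proposition 2.** *The inequality of Asm. 1 holds with any $D\ge8n$ for junction weights on any OCN. It holds with any $D\ge8n\sqrt\kappa$ for MH weights on any connected graph.*

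Both propositions are proved in App. A. Note that $\kappa\le n$, and that on an OCN $\kappa$ is smaller than the largest junction degree.

As in [1], the local controllers are assumed to track the references exactly. Let $c>0$ be a lower bound on all download and upload limits, and let $W_0\ge W(x(0))$ be known. Fix a tolerance $0<\gamma\le W_0/2$, and put
$$A=W_0/c,\qquad\varepsilon=\gamma/W_0.$$

**Problem 1.** Using only $D$, $A$ and $\varepsilon$, design an overshoot-free schedule such that $\|x(k+1)-x(k)\|_\infty\le c$ at every step, and $W(x(\bar k))\le\gamma$ at a final time $\bar k$ that is as small as possible.

### B. Proposed gain schedule

For an integer $q\ge30$, let $K=\lceil32D\sqrt q\,\rceil+q$. The cycle $\mathcal C(q)$ consists of a warm-up followed by an accelerated phase, with gains
$$\min\Big\{\frac12,\frac j{4q^2}\Big\},\qquad j=1,2,\dots,2q^2+2K,\tag{2}$$
$$\frac{K^2}{2m^2},\qquad m=K,K-1,\dots,q.\tag{3}$$
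It has at most $2q^2+3K$ steps.

For fixed $q$, the last gains are of order $D^2$. Applied to an arbitrary state, one such step could produce a very large overshoot. Within the cycle, it acts only on states that the earlier steps have already smoothed.

### C. Handling of the network constraints

The following criterion, proved in App. B, says how much smoothing is enough.

**Proposition 3.** *Let Asm. 1 hold, let $\Lambda>0$, and let $r\ge2D\sqrt\Lambda$ be an integer. Suppose that the finite product $Q(\lambda)=\prod_j(1-\theta_j\lambda)$ satisfies*

1. *$0\le\theta_j\le1/\Lambda$ for all $j$;*
2. *$\Lambda\sum_j\theta_j\ge30r$;*
3. *$|Q(\lambda)|\le e^{-6r}\Lambda/\lambda$ for $\Lambda\le\lambda\le2$.*

*Then every entry of $Q(L)$ is at least $45^{-r}/(4n)$.*

The required order $r$ decreases as the allowed gain $1/\Lambda$ increases. This is what permits a schedule of linear length. Applying the criterion after each step of (3) leads to the next result, proved in App. C.

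**Proposition 4.** *Under Asm. 1, the cycle $\mathcal C(q)$ is overshoot-free. If it starts from the state $x$, no component changes by more than $W(x)/q$ in one step, and the final disagreement is at most $W(x)/10$.*

## IV. Distributed implementation of the proposed schedule

**Algorithm 1** (executed by each agent $i$)

> **Require:** $D$, $A$, $\varepsilon$, $x_i(0)$, and the weights $p_{ij}$.
>
> **For** $s=0,1,\dots,\lceil\log_{10}(1/\varepsilon)\rceil-1$:
> 1. Set $q_s=\max\{30,\lceil10^{-s}A\rceil\}$.
> 2. For each gain $\theta$ of $\mathcal C(q_s)$, in order, read the neighbors' references and set $x_i\leftarrow x_i+\theta\sum_jp_{ij}(x_j-x_i)$.

The updates are synchronous. Each agent computes the gain from the step counter, so no max-consensus is run between steps.

**Theorem 1.** *Under Asm. 1, Alg. 1 preserves the mean, is overshoot-free, and satisfies $\|x(k+1)-x(k)\|_\infty\le c$ at every step. It ends with $W(x(\bar k))\le\gamma$, where*
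$$\bar k=O\big(D\log(1/\varepsilon)+D\sqrt A+A^2\big).\tag{4}$$
*In particular, fix $A$ and $\varepsilon$, and let $D$ be within a constant factor of the value in Prop. 2. Then $\bar k=O(n)$ for junction weights on every OCN, and $\bar k=O(n\sqrt\kappa)=O(n^{3/2})$ for MH weights on every connected graph.*

*Proof.* By Prop. 4 and induction, cycle $s$ starts with disagreement at most $10^{-s}W_0$. Its increments are therefore at most $10^{-s}W_0/q_s\le c$. A concatenation of overshoot-free cycles is overshoot-free. Cycle $s$ has $O(q_s^2+D\sqrt{q_s})$ steps, and $q_s\le31+10^{-s}A$. Summing over $s$ gives (4). ∎

**Remark 1.** Thm. 1 is a statement in exact arithmetic. As with Chebyshev steps in monotone order, an error introduced during a cycle can be amplified exponentially by the remaining steps. The next schedule, constructed in App. D, avoids this. It does not enforce the rate limit.

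**Theorem 2.** *There is an explicit infinite schedule, depending only on $D$, with the following properties under Asm. 1.*

1. *It is overshoot-free.*
2. *For every $\varepsilon\in(0,1/2]$, $W(x(k))\le\varepsilon W(x(0))$ from a time $O(D\log(D/\varepsilon))$ onward.*
3. *Every product of consecutive update matrices has spectral norm at most $4D^4$.*

## V. Performance limits

The following lower bounds are proved in App. E.

**Proposition 5.** *In (a)–(c), consider a chain of $n\ge3$ channels and a worst-case initial state.*

*(a) With any weights and gains, halving $W$ takes at least $\lfloor n/2\rfloor$ steps.*

*(b) With MH weights and gains in $[0,1]$, possibly state-dependent, it takes at least $n^2/7$ steps.*

*(c) With MH weights, it takes at least $n^2/33$ steps for any fixed real schedule that is overshoot-free on all OCNs with junction degrees at most three.*

*(d) A schedule that meets the requirements of Problem 1 for every $P$ satisfying Asm. 1 has $\bar k=\Omega(D\log(1/\varepsilon))$. If $8\le A\le D^2$, it also has $\bar k=\Omega(D\sqrt A)$.*

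By (a), the linear order in Thm. 1 is optimal. By (b), the tuning of [1] cannot attain it, and by (c), neither can a predetermined overshoot-free schedule that ignores the size. By (d), the bound (4) is optimal in all three parameters when $A\le D^{2/3}$. This last statement concerns the whole class of Asm. 1, rather than either specific choice of weights.

The constants have not been optimized. With junction weights, $\mathcal C(30)$ has about $4200n+1900$ steps. The improvement is therefore asymptotic, and none is claimed for the 25-channel network studied in [1].

## VI. Conclusions and continuing research

Keeping the references within their initial range does not force a quadratic convergence time. Given a size bound, the scalar gain alone achieves linear time for junction weights, and for MH weights with bounded degree ratio.

Three questions remain open. The first is whether the factor $\sqrt\kappa$ is needed for MH weights. The second is whether linear time is compatible with polynomial error amplification. The third is whether $D$ can be replaced, up to logarithms, by $\lambda_1^{-1/2}$.

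## Appendix

### A. Preliminary lemmas

For a real function $f$ on $[0,2]$, define
$$\|f\|_L=\max_i\;n\sum_{l\ge1}|f(\lambda_l)|\,\varphi_l(i)^2.$$
The spectral theorem and the Cauchy–Schwarz inequality give
$$\big|n[f(L)]_{ij}-f(0)\big|\le\|f\|_L,\tag{5}$$
$$\|f(L)x\|_\infty\le\tfrac12\|f^2\|_L^{1/2}\,W(x)\qquad\text{if }f(0)=0.\tag{6}$$
For (6), subtract a constant from $x$ so that $\|x\|_2\le\sqrt n\,W(x)/2$.

If $f(0)=1$ and $\delta=\|f\|_L$, then by (5) the matrix $f(L)-(1-\delta)\mathbf 1\mathbf 1^\top/n$ is nonnegative with row sums $\delta$. Hence
$$W(f(L)x)\le\|f\|_L\,W(x)\qquad\text{if }f(0)=1.\tag{7}$$

**Lemma 1.** *Under Asm. 1, for $\Lambda,\tau>0$,*
$$\|1_{[0,\Lambda]}\|_L\le D\sqrt\Lambda,\qquad\|\min(1,\Lambda/\lambda)\|_L\le2D\sqrt\Lambda,\qquad\Big\|\frac1{1+\tau\lambda}\Big\|_L\le\frac{\pi D}{2\sqrt\tau}.$$

*Proof.* If $f\ge0$ is nonincreasing on $(0,\infty)$, applying Asm. 1 to its level sets gives $\|f\|_L\le D\int_0^\infty f(s^2)\,ds$. Evaluating the three integrals proves the claim. ∎

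**Lemma 2** (Micchelli–Willoughby [9, Thm. 3.2]). *Let $M$ be a real symmetric matrix with nonpositive off-diagonal entries and eigenvalues $\nu_1\ge\nu_2\ge\cdots$, counted with multiplicity. Then $(\nu_1I-M)\cdots(\nu_sI-M)$ is nonnegative for every $s$.*

The theorem is usually stated for a nonnegative symmetric matrix with eigenvalues in increasing order. The form above follows by applying it to $\beta I-M$ with $\beta$ large.

*Proof of Prop. 1.* Let $w_i=1/(1+d_i)$, so that $p_{ij}=\min(w_i,w_j)$ on edges. Let $S_v(s)$ be the set of channels at junction $v$ with $w_i>s$. Using $\sum_{\{i,j\}\subset S}(x_i-x_j)^2\le|S|\sum_{i\in S}x_i^2$, we get
$$x^\top Lx=\sum_v\int_0^\infty\sum_{\{i,j\}\subset S_v(s)}(x_i-x_j)^2\,ds\le\sum_vd_v^o\sum_{i\text{ at }v}w_ix_i^2=\sum_i(1+w_i)x_i^2.$$
The last equality holds because the junction degrees at the two ends of channel $i$ sum to $d_i+2$. Thus $\lambda_{n-1}\le1+1/(1+d_m)$.

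If $\mathcal G$ is complete, then $P=\mathbf 1\mathbf 1^\top/n$ and $\varsigma_P=0$. Otherwise, take $i$ of minimum degree, and let $S\neq\emptyset$ be the set of nodes neither equal nor adjacent to $i$. A node $j\in S$ has some number $s\le d_m$ of neighbors outside $S$, each with weight at most $1/(1+s)$. Hence $\sum_{l\in S}p_{jl}\ge w_i$. Also $p_{ii}\ge w_i$, and no edge joins $i$ to $S$.

It follows that $x^\top Px\ge w_i\|x\|_2^2$ on the plane spanned by the indicators of $\{i\}$ and $S$. Therefore $\lambda_1\le1-1/(1+d_m)$, and $\lambda_1+\lambda_{n-1}\le2$. ∎

*Proof of Prop. 2.* We adapt the spectral embedding argument of Lyons and Oveis Gharan [12]. Let $f=\sum_{0<\lambda_l\le u}\varphi_l(i)\varphi_l$ and $a=f_i=\|f\|_2^2$, and suppose $a>0$. The set $B=\{j:f_j>a/2\}$ contains $i$. It misses some node, since $f$ has zero mean. Moreover,
$$|B|\le4/a,\qquad f^\top Lf\le ua.$$
It suffices to prove
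$$f^\top Lf\ge\frac{a^2}{16\kappa|B|},\tag{8}$$
with $\kappa$ replaced by $1$ for junction weights, because these three inequalities give $a\le8\sqrt{\kappa u}$.

Take a shortest path $i=i_0,\dots,i_\ell$ to the complement of $B$. The squared differences of $f$ along it sum to at least $a^2/(4\ell)$.

*Junction weights.* Consecutive channels of the path meet at $\ell$ distinct junctions. A junction $v$ contributes $\frac12\sum_{j\text{ at }v}(f_j-\bar f_v)^2$ to $f^\top Lf$, where $\bar f_v$ is the mean of $f$ at $v$. This is at least a quarter of the squared difference between any two channels at $v$. So $f^\top Lf\ge a^2/(16\ell)$, and $\ell\le|B|$ gives (8).

*MH weights.* Every edge has weight at least $1/(1+d_M)$. If $\ell\ge2$, the closed neighborhoods of the nodes $i_{3s}$ with $3s\le\ell-2$ are disjoint subsets of $B$. Hence $|B|\ge(1+d_m)\ell/4$, and (8) follows. If $\ell=1$, let $i$ have $s\ge1$ neighbors outside $B$. Then $f^\top Lf\ge sa^2/(4(1+d_M))$, while $s|B|\ge s(1+d_i-s)\ge d_i\ge(1+d_m)/2$. Again (8) follows. ∎

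### B. Positivity analysis

For an integer $J\ge0$, let $F_J(\lambda)=(1-\lambda/\Lambda)^J$ for $\lambda<\Lambda$, and $F_J(\lambda)=0$ otherwise. The matrices $F_J(L)$ are the Riesz means of $L$.

**Lemma 3.** *Let Asm. 1 hold, and let $r\ge2D\sqrt\Lambda$ and $J\ge12r$ be positive integers. Then $n[F_J(L)]_{ij}\ge\frac12\,45^{-r}$ for all $i,j$.*

*Proof.* We write $F_J(L)$, up to a small error, as a nonnegative combination of the products in Lem. 2. The last product is a positive matrix, and its coefficient will dominate the error.

Averaging Asm. 1 over $i$ gives $\lambda_l\ge l^2/D^2$. So the eigenvalues $0=\mu_0<\mu_1\le\cdots$ of $M=L/\Lambda$ satisfy
$$\mu_l\ge4l^2/r^2.\tag{9}$$
If $n\le r$, enlarge $M$ to size $r+1$ by a direct sum with a large multiple of the identity. This preserves (9) and does not affect the original block of any function of $M$.

*Step 1: removing the eigenvalues above $\mu_r$.* Let $H(\mu)=\prod_{l>r}(1-\mu/\mu_l)$. Let $S$ be a sum of independent exponential variables with rates $\mu_l$, $l>r$, with $S=0$ if there are none. By (9), these rates exceed $4$ and $\mathbb ES\le r/4$. For $\mu\le2$ we have $\mathbb Ee^{\mu S}=1/H(\mu)$. Since $(1-z)^{-1}\le4^z$ on $[0,1/2]$, it follows that $\mathbb Ee^{2S}\le4^{2\mathbb ES}\le2^r$.

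Put
$$F(\mu)=\max(1-\mu,0)^J,\qquad g(\mu)=F(\mu)\,\mathbb E\big[e^{\mu S};\,S\le J/4\big],\qquad\xi=F-Hg.$$
Then $\xi=0$ on $[1,\infty)$. On $[0,1]$,
$$0\le\xi(\mu)=F(\mu)H(\mu)\,\mathbb E\big[e^{\mu S};\,S>J/4\big]\le e^{-J\mu}e^{-(2-\mu)J/4}\,2^r\le2^re^{-J/2}\le200^{-r}.$$
By (5) and Lem. 1, on the original block,
$$n[\xi(M)]_{ij}\ge-\tfrac r2\,200^{-r}\ge-\tfrac12\,100^{-r}.\tag{10}$$

*Step 2: the derivatives of $g$ alternate in sign.* Fix $s\in[0,J/4]$ and let $h(y)=y^Je^{s(1-y)}$ for $0<y\le1$. Differentiating $yh'=(J-sy)h$ a total of $m$ times gives
$$yh^{(m+1)}=(J-m-sy)h^{(m)}-ms\,h^{(m-1)}.$$
We have $h'\ge(J/2)h>0$. If $h^{(m)}\ge(J/2)h^{(m-1)}>0$ for some $1\le m\le r$, then
$$yh^{(m+1)}\ge\big(\tfrac34J-\tfrac32m\big)h^{(m)}\ge\tfrac J2h^{(m)}.$$
By induction, $h^{(m)}(y)\ge(J/2)^my^J$ for $m\le r$.

Now set $y=1-\mu$ and average over $s=S$. Markov's inequality gives $\mathbb P(S\le J/4)\ge1/2$. The function $g$ is of class $C^r$, and we obtain
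$$(-1)^mg^{(m)}(\mu)\ge\tfrac12(J/2)^mF(\mu)\ge0,\qquad\mu\ge0,\quad0\le m\le r.\tag{11}$$

*Step 3: interpolation.* Since $H(\mu_l)=0$ for $l>r$, the matrix $H(M)g(M)$ is unchanged if $g$ is replaced by its Hermite interpolant at $\mu_r,\dots,\mu_0$. In Newton form, with square brackets denoting divided differences,
$$H(M)g(M)=\sum_{m=0}^r(-1)^mg[\mu_r,\dots,\mu_{r-m}]\;H(M)\prod_{s=0}^{m-1}(\mu_{r-s}I-M).$$
The scalar coefficients are nonnegative by (11). The matrices are nonnegative by Lem. 2, because each is a positive multiple of a product over the largest eigenvalues of $M$.

The term $m=r$ equals $w\prod_{l\ge1}(I-M/\mu_l)$, where
$$w=(-1)^rg[\mu_0,\dots,\mu_r]\,\mu_1\cdots\mu_r.$$
The product is the orthogonal projector onto $\ker M$, whose entries on the original block are $1/n$. Hence $n[H(M)g(M)]_{ij}\ge w$ there.

*Step 4: a lower bound on $w$.* The Hermite–Genocchi formula, with $\mu_0=0$ and rescaled variables, gives
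$$w=\int_{v_l\ge0,\ \sum_lv_l/\mu_l\le1}(-1)^rg^{(r)}(v_1+\dots+v_r)\,dv_1\cdots dv_r.$$
By (9), the domain contains the box $0\le v_l\le l^2/(r^2J)$. On this box $\sum_lv_l\le r/J\le1/12$, so $F(\sum_lv_l)\ge(11/12)^{12r}\ge3^{-r}$. Using (11) and $r!\ge e(r/e)^r$,
$$w\ge\tfrac12\,6^{-r}(r!/r^r)^2\ge(6e^2)^{-r}\ge45^{-r}.$$
Adding (10) completes the proof. ∎

*Proof of Prop. 3.* Let $J$ be a sum of independent Bernoulli variables with means $\Lambda\theta_j$, which is possible by condition 1. Then $Q(\lambda)=\mathbb E(1-\lambda/\Lambda)^J$, so that on $[0,2]$
$$Q=\mathbb EF_J+Q\,1_{[\Lambda,2]}.$$
By condition 2,
$$\mathbb P(J<12r)\le e^{12r}\,\mathbb Ee^{-J}\le e^{12r-30r(1-1/e)}\le e^{-6r}.$$
When $J\ge12r$, Lem. 3 applies. For any $J$, (5) and Lem. 1 give $n[F_J(L)]_{ij}\ge-r/2$. Condition 3 and Lem. 1 give $\|Q\,1_{[\Lambda,2]}\|_L\le re^{-6r}$. Altogether,
$$n[Q(L)]_{ij}\ge\tfrac12(1-e^{-6r})\,45^{-r}-\tfrac32re^{-6r}\ge\tfrac14\,45^{-r},$$
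where the last step uses $r(45e^{-6})^r\le1/8$. ∎

### C. Convergence analysis

*Proof of Prop. 4.* For $q\le m\le K$, let $R_m$ be the polynomial of the cycle up to and including the gain with index $m$ in (3). Let $R_{K+1}$ be the polynomial of the warm-up. Put
$$\Lambda_m=2m^2/K^2,\qquad\tau_m=K^2/(4m).$$
The gains (2) sum to at least $K$. Hence the gains of $R_m$ sum to at least $\sum_{l\ge m}K^2/(2l^2)\ge2\tau_m$.

*Step 1: high frequencies.* Let $\Lambda_m\le\lambda\le2$ and $y=K\sqrt{\lambda/2}$, so that $m\le y\le K$. We use $(1-z)^\beta\le1-\beta z$ for $z,\beta\in[0,1]$, together with $\sum_{l>K}K^2/l^2\le K$. These give
$$0\le R_{K+1}(\lambda)\le(1-y^2/K^2)^K\le\prod_{l>K}(1-y^2/l^2).$$
By Euler's product for the sine,
$$|R_m(\lambda)|\le\Big|\prod_{l\ge m}(1-y^2/l^2)\Big|\le\frac1{\pi y\prod_{l=1}^{m-1}(y^2/l^2-1)}.$$
Moreover, $y^2/l^2-1\ge(y/m)^2(m^2/l^2-1)$, and
$$\prod_{l=1}^{m-1}(m^2/l^2-1)=\binom{2m-1}m\ge\frac{4^m}{4m}.$$
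Since $(m/y)^2=\Lambda_m/\lambda$, we conclude that
$$|R_m(\lambda)|\le2\cdot4^{-m}(\Lambda_m/\lambda)^2,\qquad\Lambda_m\le\lambda\le2.\tag{12}$$

*Step 2: no overshoot.* The warm-up steps are convex combinations. For $q\le m\le K$, apply Prop. 3 to $R_m$ with $\Lambda=\Lambda_m$ and $r=\lfloor m/30\rfloor$. This choice is allowed because
$$2D\sqrt{\Lambda_m}\le\frac{2\sqrt2\,m}{32\sqrt{30}}\le\frac m{60}\le r.$$
Condition 1 holds by construction. Condition 2 follows from $2\tau_m\Lambda_m=m$, and condition 3 from (12). Hence $R_m(L)$ is positive.

*Step 3: contraction.* For $q\le m\le K+1$,
$$|R_m(\lambda)|\le(1+\tau_m\lambda)^{-2},\qquad0\le\lambda\le2.\tag{13}$$
Indeed, for $\lambda\le\Lambda_m$ all factors lie in $[0,1]$, so $R_m(\lambda)\le e^{-2\tau_m\lambda}$. For $\lambda\ge\Lambda_m$, use (12), $1+\tau_m\lambda\le m\lambda/\Lambda_m$ and $2\cdot4^{-m}\le m^{-2}$. By Lem. 1,
$$\|(1+\tau_m\lambda)^{-1}\|_L\le\pi D\sqrt m/K\le\tfrac1{10}\sqrt{m/q}.\tag{14}$$
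Thus $\|R_q\|_L\le1/10$, and (7) gives the claimed contraction.

*Step 4: increments in the accelerated phase.* For $q<m\le K+1$, the step after $R_m$ has gain $\theta=K^2/(2(m-1)^2)\le3\tau_m/m$. Its increment is $-f(L)x$, where $f(\lambda)=\theta\lambda R_m(\lambda)$. By (13), $f^2\le(3/m)^2(1+\tau_m\lambda)^{-1}$. Then (6) and (14) give
$$\|f(L)x\|_\infty\le\frac3{2\sqrt{10}}\,m^{-3/4}q^{-1/4}\,W(x)\le W(x)/q.$$

*Step 5: increments in the warm-up.* Let $\theta$ be the $j$-th gain in (2), and let $t$ be the sum of the earlier gains. The product of the earlier updates is $\mathbb EP^X$, where $X$ is a sum of independent Bernoulli variables with those gains as means. The law $(a_s)$ of $X$ is unimodal, and
$$L\,\mathbb EP^X=\sum_s(a_s-a_{s-1})P^s.$$
The positive coefficients sum to $\max_sa_s$, and the negative ones to its opposite. Each $P^sx$ has entries in the range of $x$. So the increment is at most $\theta W(x)\max_sa_s$.

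For $j=1$ this is at most $W(x)/q$. For $j\ge2$, all means are at most $1/2$, so Fourier inversion gives
$$\max_sa_s\le\frac1{2\pi}\int_{-\pi}^\pi e^{-t(1-\cos\psi)/2}\,d\psi\le t^{-1/2}.$$
For $2\le j\le2q^2$ we have $t=j(j-1)/(8q^2)\ge q^2\theta^2$. This inequality persists afterwards, when $\theta$ is constant. The increment is again at most $W(x)/q$. ∎

### D. A schedule with polynomial error amplification

*Proof of Thm. 2.* Write $\lambda=1-\cos\psi$. All bounds on polynomials refer to their modulus on $[0,2]$. We order Chebyshev gains recursively, following the idea of Lebedev and Finogenov [4], [5].

For $\alpha\in(0,\pi)$, let $\sigma(0,\alpha)$ be the single gain $1/(1-\cos\alpha)$. Let $\sigma(j,\alpha)$ be the list $\sigma(j-1,\pi-\alpha/2)$ followed by $\sigma(j-1,\alpha/2)$. By the double-angle formula, the polynomial of $\sigma(j,\alpha)$ is
$$\frac{\cos(2^j\psi)-\cos\alpha}{1-\cos\alpha}.$$
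It is bounded by $(\pi/\alpha)^2$, and by $1$ if $\alpha\ge\pi/2$. The first half of each list has angle at least $\pi/2$. By induction, the polynomial of every proper prefix is therefore bounded by $1$.

Every run of consecutive gains in $\sigma(j,\alpha)$ has a polynomial bounded by $16^j(\pi/\alpha)^2$, also by induction. This is immediate for a run inside one half. A run meeting both halves is a run of the first half, bounded by $4\cdot16^{j-1}$, followed by a prefix of the second, bounded by $(2\pi/\alpha)^2$.

Let the block $\mathcal B_0$ be the single gain $1/2$, and let $\mathcal B_j=\sigma(j-1,\pi/2)$ for $j\ge1$. Put $\ell=\lceil\log_2D\rceil$ and $r_j=\lceil2D/2^j\rceil$. The schedule has two parts:

- In stage $j=0,\dots,\ell$, repeat $\mathcal B_j$ exactly $90r_j$ times.
- In stage $\ell+1$, repeat the period $\mathcal B_0\mathcal B_1\cdots\mathcal B_\ell$ forever.

Whole blocks and their prefixes are bounded by $1$. A run inside a block is bounded by $4\cdot16^{\ell-1}\le4D^4$. This proves claim 3.

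The polynomial of $\mathcal B_0\cdots\mathcal B_j$ is
$$U_j=\frac{\cos(\psi/2)\sin(2^j\psi)}{2^{j+1}\sin(\psi/2)},\qquad\text{so that}\qquad U_j^2\le\frac{4^{-j}}{2\lambda}.$$
Its gains sum to $\frac12+\sum_{i<j}4^i\ge4^j/3$. All gains in $\mathcal B_0,\dots,\mathcal B_{j+1}$ are positive and at most $1/(1-\cos(\pi/2^{j+1}))\le4^j$.

Stage $0$ is convex. Since $r_j$ is nonincreasing in $j$, at any time in stage $j+1$ the polynomial $Q_k$ is $U_j^{90r_j}$ times a product of blocks and a prefix of a block. Thus Prop. 3 applies with $\Lambda=4^{-j}$ and $r=r_j$, which proves claim 1.

Finally, let $\Lambda=4^{-\ell}$, so that $\Lambda\le D^{-2}\le\lambda_1$. Once $N$ periods are complete, $|Q_k(\lambda)|\le2^{-45-N/2}\Lambda/\lambda$ at all nonzero eigenvalues. By Lem. 1 and (7), $W(x(k))\le2^{-N/2}W(x(0))$. Stages $0,\dots,\ell$ take $O(D\log D)$ steps, and a period takes $2^\ell\le2D$ steps. This proves claim 2. ∎

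### E. Lower bounds

*Proof of Prop. 5.* (a) Start with value $1$ on the first $\lceil n/2\rceil$ channels and $0$ on the others. Both end values are unchanged while $k<\lfloor n/2\rfloor$.

(b) On the chain, all MH edge weights equal $1/3$, and $\lambda_1=\frac23(1-\cos(\pi/n))\le\pi^2/(3n^2)$. For $x(0)=\varphi_1$ we have $W(x(k))/W(x(0))=|Q_k(\lambda_1)|\ge1-k\lambda_1$.

(c) Fix $k$ and let $t=\sum_{j<k}\theta_j$. Let $\mathcal G^o$ be a deep complete binary tree, let $b_j$ be the depth of channel $j$, and take a channel $i$ far from the root and the leaves. Near $i$, all edge weights equal $1/5$ and $Lb=-1/5$. Hence $[Q_k(L)b]_i=b_i+t/5$. Row $i$ of $Q_k(L)$ is a probability vector supported within distance $k$ of $i$, so $t\le5k$.

On a very long chain, the central row of $Q_k(L)$ is the law of an integer displacement $X$. It satisfies $\mathbb E\cos(\psi X)=Q_k(\lambda)$ for $\lambda=\frac23(1-\cos\psi)$, and expanding at $\psi=0$ gives $\mathbb EX^2=2t/3$. Since $1-\cos(\psi X)\le X^2(1-\cos\psi)$, we get $Q_k(\lambda)\ge1-t\lambda\ge1-5k\lambda$ on $[0,4/3]$. Conclude as in (b).

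(d) Put $\lambda_*=D^{-2}$. Two channels coupled with weight $\lambda/2$ satisfy Asm. 1 for every $\lambda\in[\lambda_*,2]$. On this interval, therefore,
$$|Q_k|\le1,\qquad|\theta_k\lambda Q_k(\lambda)|\le2/A,\qquad|Q_{\bar k}|\le\varepsilon.$$

We use Bernstein's growth inequality: a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^k$ at any $\zeta\in\mathbb C$. Take $\zeta=(2+\lambda_*-2z)/(2-\lambda_*)$. If $|z|\le\varrho$ and $\lambda_*\le\varrho\le1/4$, then $|\zeta-1|\le3\varrho$, and hence
$$|Q_k(z)|\le e^{5k\sqrt\varrho}\max_{[\lambda_*,2]}|Q_k|.\tag{15}$$
With $z=0$ and $\varrho=\lambda_*$, this gives $\bar k\ge(D/5)\ln(1/\varepsilon)$.

Now let $k\le\bar k$ be the first time at which $|Q_k(\lambda_*)|\le1/2$, and put $\varrho=A\lambda_*/4$. All earlier gains satisfy $|\theta_j|\le1/\varrho$, so $Q_k$ has no zero in the disk $|z|<\varrho$. By (15), the function $5k\sqrt\varrho-\ln|Q_k|$ is nonnegative and harmonic there. Harnack's inequality between the points $0$ and $\lambda_*$ yields
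$$\ln2\le5k\sqrt\varrho\cdot\frac8{A-4}.$$
Since $\sqrt\varrho=\sqrt A/(2D)$, it follows that $k=\Omega(D\sqrt A)$. ∎
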